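\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{indentfirst}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Rad}{\operatorname{Rad}}

\title{An elementary proof of the oracle bound for orthogonal learners\\ of conditional odds and risk ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional odds ratios (OR) and risk ratios (RR) can be estimated by regressing an orthogonal pseudo-outcome on covariates. Ge and D\'iaz showed that the squared error of the resulting DR-learners is, with high probability, at most an oracle term plus a multiple of the fourth power of the nuisance error. Their proof invokes a general theorem of orthogonal statistical learning, which rests on Talagrand's concentration inequality, symmetrization, contraction, and peeling. We prove their full theorem without any of these tools. The key step compares the exponential moment of a supremum directly with a Rademacher average. For one observation the comparison follows from a pointwise inequality, and Jensen's inequality extends it to $n$ observations. The proof is self-contained and treats the four ratio parameters together. It also gives explicit constants and a corresponding bound for the R-learner.
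\end{abstract}

\section{Introduction}
\label{sec:intro}

For a binary outcome, the way a treatment effect changes with covariates is often reported on the odds ratio or risk ratio scale. \citet{ge2026} extended the DR-learner \citep{kennedy2023} and the R-learner \citep{nie2021} to these scales. Their estimators first fit the outcome regressions and the propensity score, and then regress an influence-function-based pseudo-outcome on the covariates. Their main result (their Theorem~2) says that the second-stage risk is minimized by the target, that it is Neyman orthogonal, and that its empirical minimizer obeys an oracle inequality with a fourth-order nuisance term.

The difficulty lies in the oracle inequality. Ge and D\'iaz obtain it by checking the hypotheses of Theorem~3 of \citet{foster2023}. That theorem belongs to the theory of local Rademacher complexities \citep{bartlett2005,wainwright2019}, which is built on the concentration inequality of \citet{talagrand1996}; see \citet{vanderlaan2026} for a recent account that includes nuisance parameters. Several parts of this theory have been streamlined. For convex losses, rescaling the estimator to a sphere removes the need for peeling \citep[e.g.,][]{mendelson2018,chinot2020}, and we borrow that device. Offset Rademacher complexities give another way to localize \citep{liang2015}, and \citet{kanade2022} obtain exponential tails for them from an exponential Efron--Stein inequality. The work closest in form to our key inequality is that of \citet{grunwald2019}, who bound the exponential moment of a supremum of negative excess losses in terms of Rademacher complexity, using Talagrand's inequality. For a general bounded class, these routes still need a concentration theorem for suprema, together with separate arguments to pass from the losses to a Rademacher average of the class itself.

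Our contribution is to replace concentration, symmetrization, and contraction by one short induction (Proposition~\ref{prop:comparison}). The format of the induction is classical. Carrying an arbitrary offset inside the supremum is how the contraction inequality is proved in \citet{meir2003}, following \citet{ledoux1991}. Tensorizing an exponential inequality one coordinate at a time is the method of \citet{maurey1991}, which \citet{samson2007} applied to suprema of independent sums. What we have not seen elsewhere is the one-observation inequality \eqref{eq:pointwise}, which goes straight from an exponentiated loss to a random sign. With it, the oracle bound takes a single application of Markov's inequality. None of the works just cited is needed to check the proofs.

Section~\ref{sec:setup} fixes notation and recalls the existing argument. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are given in full in the Supplementary Materials (Section~\ref{sec:supp}).

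\section{Preliminaries and the existing proof}
\label{sec:setup}

Let $Z_1,\ldots,Z_n$ be independent copies of $Z=(X,T,Y)$, with covariates $X$, treatment $T\in\{0,1\}$, and outcome $Y\in\{0,1\}$. Write
\[
p_t(X)=P(Y=1\mid T=t,X),\qquad e(X)=P(T=1\mid X).
\]
The true nuisance is $\eta_0=(p_1,p_0,e)$, and $\eta=(q_1,q_0,\pi)$ is a candidate value. We put $p=(p_1,p_0)$, $q=(q_1,q_0)$, $(e_1,e_0)=(e,1-e)$, and $(\pi_1,\pi_0)=(\pi,1-\pi)$, and often omit the argument $X$. The Euclidean norm is $|\cdot|$, and
\[
\|h\|_2^2=E[h(X)^2],\qquad \|\eta-\eta_0\|_{\mathcal G}^4=E\bigl[|\eta(X)-\eta_0(X)|^4\bigr].
\]
For a fitted function these norms integrate over a fresh $X$ only.

\subsection{Targets and pseudo-outcomes}

Each of the targets $OR$, $\log OR$, $RR$, and $\log RR$ has the form $\theta=\psi(p_1,p_0)$, where $\psi(u,v)$ is, respectively,
\[
\frac{u(1-v)}{v(1-u)},\qquad \log\frac{u(1-v)}{v(1-u)},\qquad \frac uv,\qquad \log\frac uv .
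\]
We use only that $\psi$ is twice continuously differentiable on $(0,1)^2$. With $\partial_1=\partial/\partial u$ and $\partial_0=\partial/\partial v$, the four pseudo-outcomes of \citet{ge2026} are the four instances of
\begin{equation}
\label{eq:pseudo}
\varphi_\theta(Z;\eta)=\psi(q)+\sum_{t\in\{0,1\}}\partial_t\psi(q)\,\frac{I(T=t)}{\pi_t}\,(Y-q_t).
\end{equation}
The associated risk is $\mathcal L_\theta(f,\eta)=E[\{\varphi_\theta(Z;\eta)-f(X)\}^2]$.

\subsection{The two-stage estimator and the critical radius}

Let $\mathcal G$ be a class of nuisance triples. Let $\mathcal F$ be a uniformly bounded class of functions containing $\theta$, not necessarily convex, and set $M=\max\{1,\sup_{f\in\mathcal F}\|f\|_\infty\}$. Given a first-stage estimate $\hat\eta=(\hat p_1,\hat p_0,\hat e)\in\mathcal G$, the DR-learner is
\begin{equation}
\label{eq:erm}
\hat\theta\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\{\varphi_\theta(Z_i;\hat\eta)-f(X_i)\}^2 .
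\end{equation}
The estimate $\hat\eta$ is independent of $Z_1,\ldots,Z_n$. This is the sample splitting under which \citet[Meta-Algorithm~1]{foster2023} work and which Ge and D\'iaz implement; Section~\ref{sec:discussion} shows that it cannot be dropped. As usual, the suprema we integrate are taken to be measurable, which is automatic for countable $\mathcal F$.

Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent uniform signs, independent of the data. The star hull of $\mathcal F-\theta$ and its local Rademacher complexity are
\[
\mathcal F^*=\{s(f-\theta):f\in\mathcal F,\ 0\le s\le1\},\qquad
\Rad_n(r)=E\sup_{h\in\mathcal F^*,\ \|h\|_2\le r}\Bigl|\frac1n\sum_{i=1}^n\varepsilon_ih(X_i)\Bigr| .
\]
A \emph{critical radius} is any $\delta_n>0$ with $\Rad_n(\delta_n)\le\delta_n^2/M$. We impose no other lower bound on $\delta_n$. Since $\mathcal F^*$ is closed under multiplication by numbers in $[0,1]$, the ratio $\Rad_n(r)/r$ is nonincreasing, so
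\begin{equation}
\label{eq:radius}
\Rad_n(r)\le r\,\delta_n/M\qquad\text{for all } r\ge\delta_n .
\end{equation}
The normalization by $M$ affects only constants: by the same monotonicity, if $\Rad_n(\rho)\le\gamma\rho^2$, then $\max\{1,\gamma M\}\rho$ is a critical radius.

\subsection{The existing proof}

\citet{ge2026} expand the conditional mean of each pseudo-outcome and verify orthogonality, first-order optimality, smoothness, strong convexity, and a Lipschitz condition. The theorem of \citet{foster2023} then supplies the probabilistic part. Behind it is a uniform deviation bound for the loss, in which Talagrand's inequality concentrates a localized supremum, symmetrization and contraction bound its mean, and peeling combines the radii. We keep the Taylor expansion of Ge and D\'iaz, written once for a general $\psi$, and their reasoning for the two population statements. Our change is to the proof of the oracle bound.

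\section{Main results}
\label{sec:results}

\subsection{Guarantees for the DR-learner}

The first theorem restates Theorem~1 of \citet{ge2026} and records the two bounds that we need. We say that $\eta$ satisfies the \emph{boundary condition} with constant $c_0\in(0,1/2)$ if it takes values in $[c_0,1-c_0]^3$.

\begin{theorem}[Bias of the pseudo-outcome]
\label{thm:bias}
Let $\eta_0$ and $\eta$ take values in $(0,1)^3$, and put $\Delta=p-q$. Then $E[\varphi_\theta(Z;\eta)\mid X]=\theta(X)+R_\theta(X;\eta)$, where
\begin{equation}
\label{eq:remainder}
R_\theta(X;\eta)=\sum_{t\in\{0,1\}}\frac{e_t-\pi_t}{\pi_t}\,\partial_t\psi(q)\,\Delta_t-\frac12\Delta^\top\nabla^2\psi(\bar q)\,\Delta
\end{equation}
for some $\bar q$ between $p$ and $q$. If $\eta_0$ and $\eta$ satisfy the boundary condition, then, for a constant $B$ depending only on $c_0$ and $\psi$,
\begin{equation}
\label{eq:bounds}
|\varphi_\theta(Z;\eta)|\le B,\qquad |R_\theta(X;\eta)|\le B\,|\eta(X)-\eta_0(X)|^2 .
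\end{equation}
\end{theorem}

The second is their Theorem~2, with explicit constants. The symbols $D_f$ and $D_\eta$ stand for directional derivatives.

\begin{theorem}[Orthogonality and the oracle inequality]
\label{thm:main}
Let $\theta\in\{OR,\log OR,RR,\log RR\}$, and suppose that $\eta_0$ and all $\eta\in\mathcal G$ satisfy the boundary condition with constant $c_0$. Put $L=2(B+M)$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{(Minimizer of the risk.)} For each $\eta$, the risk $\mathcal L_\theta(\cdot,\eta)$ is minimized over measurable functions by $m_{\theta,\eta}(X)=E[\varphi_\theta(Z;\eta)\mid X]$, uniquely up to null sets. Moreover, $m_{\theta,\eta_0}=\theta$ and
\[
\mathcal L_\theta(f,\eta_0)-\mathcal L_\theta(\theta,\eta_0)=\|f-\theta\|_2^2 .
\]
\item[\textbf{(ii)}] \textbf{(Orthogonality.)} For every square-integrable $h$ and every bounded $k$, in particular for $h=f-\theta$ and $k=\eta-\eta_0$ with $f\in\mathcal F$ and $\eta\in\mathcal G$,
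\[
D_\eta D_f\mathcal L_\theta(\theta,\eta_0)[h,k]=0 .
\]
\item[\textbf{(iii)}] \textbf{(Oracle inequality.)} Let $\delta_n$ be a critical radius and let $\delta\in(0,1)$. With probability at least $1-\delta$, the estimator \eqref{eq:erm} satisfies
\begin{equation}
\label{eq:explicit}
\|\hat\theta-\theta\|_2\le r:=\frac{8L\delta_n}{M}+2L\sqrt{\frac{\log(\delta^{-1})}{n}}+4\|R_\theta(\cdot\,;\hat\eta)\|_2 ,
\end{equation}
and therefore, with $C_1=192L^2$ and $C_2=48B^2$,
\begin{equation}
\label{eq:oracle}
\|\hat\theta-\theta\|_2^2\le C_1\Bigl(\frac{\delta_n^2}{M^2}+\frac{\log(\delta^{-1})}{n}\Bigr)+C_2\,\|\hat\eta-\eta_0\|_{\mathcal G}^4 .
\end{equation}
\end{enumerate}
\end{theorem}

The two theorems are proved in Sections~\ref{sec:proof_bias} and~\ref{sec:proof_main}.

\subsection{A comparison inequality}

The next result, proved in Section~\ref{sec:proof_comparison}, takes the place of the empirical process theory.

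\begin{proposition}[From exponential moments to random signs]
\label{prop:comparison}
Let $\mathcal H$ be a nonempty, uniformly bounded class of functions of $x$. To each $h\in\mathcal H$ attach a function $g_h$ of $z=(x,t,y)$. Suppose that, for constants $\ell\ge0$ and $\kappa$, all $h,h'\in\mathcal H$, and all $z$,
\[
|g_h(z)|\le\tfrac12,\qquad |g_h(z)-g_{h'}(z)|\le\ell\,|h(x)-h'(x)|,\qquad E\exp g_h(Z)\le1-\kappa .
\]
Then
\[
\log E\exp\sup_{h\in\mathcal H}\sum_{i=1}^ng_h(Z_i)\;\le\;-n\kappa+4\ell\,E\sup_{h\in\mathcal H}\sum_{i=1}^n\varepsilon_ih(X_i).
\]
\end{proposition}

For a single $h$ this is the usual Chernoff calculation. The proposition says that making it uniform over $\mathcal H$ costs one Rademacher average in the exponent. In our application $g_h$ is a small multiple of the loss saved by moving from $\theta$ to $\theta+h$, and the third hypothesis is a form of the central condition of \citet{vanerven2015}. On the sphere $\|h\|_2=r$, once $r$ dominates the bias, $n\kappa$ is of order $nr^2$, whereas the Rademacher term is at most of order $nr\delta_n$. Comparing the two gives \eqref{eq:explicit}.

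\subsection{Guarantees for the R-learner}

The R-learner $\hat\theta_R$ minimizes the sum in \eqref{eq:erm} with weights $\hat e(X_i)\{1-\hat e(X_i)\}$. Ge and D\'iaz indicate that it can be analyzed by checking weighted versions of their conditions, as in \citet{morzywolek2025}. Our argument covers it by a rescaling, given in Section~\ref{sec:proof_R}.

\begin{corollary}[Overlap-weighted loss]
\label{cor:R}
In the setting of Theorem~\ref{thm:main}(iii), let $w_0=4c_0(1-c_0)$. Then $\|\hat\theta_R-\theta\|_2\le r/w_0$ with probability at least $1-\delta$. Hence $\hat\theta_R$ satisfies \eqref{eq:oracle} with constants $C_1/w_0^2$ and $C_2/w_0^2$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Two features keep the proof short. First, the one-observation step uses the moment hypothesis at only one function, a near-maximizer of the offset, and compares all other functions with it pointwise. The process is never centered, so it need not be symmetrized. Second, the first stage enters \eqref{eq:explicit} through the single number $\|R_\theta(\cdot\,;\hat\eta)\|_2$, so no derivatives of the risk have to be bounded. This also preserves the structure of \eqref{eq:remainder}: with correct outcome regressions the nuisance term in \eqref{eq:explicit} vanishes, whatever the propensity estimate. The same proof applies to any twice continuously differentiable contrast $\psi$, including the risk difference.

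The limitations are those of the original theorem. The class must be bounded, the probabilities must stay away from $0$ and $1$, and the sample must be split. The last requirement is implicit in the statement of Ge and D\'iaz, and the following example shows why it is needed. Let $X$ be uniform on $[0,1]$, $p_1=p_0=e=1/2$, and $\theta=\log RR=0$. Let $\mathcal F$ consist of the constants in $[-1,1]$, so that every $\delta_n\ge n^{-1/2}$ is a critical radius. Take $\hat\eta=\eta_0$, except that at each $X_i$ with $Y_i=T_i$ the estimated probability of the observed treatment is $1/4$. Then $\|\hat\eta-\eta_0\|_{\mathcal G}=0$. The pseudo-outcomes, however, are independent and equal $4$ or $-2$ with equal probability, so $\hat\theta\to1$ and \eqref{eq:oracle} fails. In-sample results under additional assumptions are given by \citet{vanderlaan2026}.

\section{Supplementary Materials}
\label{sec:supp}

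\subsection{Proof of Theorem~\ref{thm:bias}}
\label{sec:proof_bias}

\begin{proof}
Since $E[I(T=t)(Y-q_t)\mid X]=e_t\Delta_t$, definition \eqref{eq:pseudo} and Taylor's theorem give
\begin{align*}
E[\varphi_\theta(Z;\eta)\mid X]&=\psi(q)+\sum_t\frac{e_t}{\pi_t}\,\partial_t\psi(q)\Delta_t,\\
\theta(X)&=\psi(q)+\sum_t\partial_t\psi(q)\Delta_t+\frac12\Delta^\top\nabla^2\psi(\bar q)\Delta .
\end{align*}
Subtracting yields \eqref{eq:remainder}. Let $A$ bound $|\psi|$, $|\nabla\psi|$, and the operator norm of $\nabla^2\psi$ on $[c_0,1-c_0]^2$. Under the boundary condition,
\[
|\varphi_\theta|\le A+\frac A{c_0},\qquad |R_\theta|\le\frac A{c_0}|e-\pi|\,|\Delta|+\frac A2|\Delta|^2 .
\]
Thus \eqref{eq:bounds} holds with $B=2A/c_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comparison}}
\label{sec:proof_comparison}

\begin{proof}
Put $S_j(h)=4\ell\sum_{i\le j}\varepsilon_ih(X_i)$. We show by induction on $j$ that, for every bounded family of real offsets $(a_h)_{h\in\mathcal H}$,
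\begin{equation}
\label{eq:induction}
\log E\exp\sup_h\Bigl\{a_h+\sum_{i\le j}g_h(Z_i)\Bigr\}\le-j\kappa+E\sup_h\{a_h+S_j(h)\}.
\end{equation}
The proposition is the case $j=n$, $a\equiv0$.

\medskip
\noindent\textbf{Step 1 (one observation).}
Adding a constant to the offsets changes both sides equally, so assume $\sup_ha_h=0$. Fix $h'\in\mathcal H$ and define
\[
V_\pm(x)=\sup_h\bigl[a_h-a_{h'}\pm4\ell\{h(x)-h'(x)\}\bigr].
\]
Taking $h=h'$ shows that $V_+,V_-\ge0$. Write $u_+=\max\{u,0\}$. For every $h$, pointwise in $z$,
\begin{equation}
\label{eq:pointwise}
\begin{aligned}
\exp(a_h+g_h)-\exp(g_{h'})&\le2\bigl(a_h+\ell|h-h'|\bigr)_+\\
&\le\tfrac12\bigl(a_h-a_{h'}+4\ell|h-h'|\bigr)_+\le\tfrac12(V_++V_-).
\end{aligned}
\end{equation}
The first inequality holds because $\exp$ is increasing and $2$-Lipschitz on $(-\infty,1/2]$. The second holds because $a_h,a_{h'}\le0$, so that $4a_h\le a_h-a_{h'}$. The last expression is an average over a random sign, and $\varepsilon_1h'(X_1)$ has mean zero. Taking the supremum over $h$ and then the expectation therefore gives
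\[
E\exp\sup_h\{a_h+g_h(Z_1)\}\le1-\kappa-a_{h'}+E\sup_h\{a_h+S_1(h)\}.
\]
Choose $h'$ along a sequence with $a_{h'}\to0$ and use $\log u\le u-1$. This proves \eqref{eq:induction} for $j=1$.

\medskip
\noindent\textbf{Step 2 (adding an observation).}
Assume \eqref{eq:induction} for $j$. Let $E'$ integrate over $(Z_i,\varepsilon_i)_{i\le j}$, let $E''$ integrate over $Z_{j+1}$, and set
\[
U=\sup_h\{a_h+S_j(h)+g_h(Z_{j+1})\},\qquad W=\log E''\exp U .
\]
Jensen's inequality gives $E''\exp(E'U-E'W)\le E'E''\exp(U-W)=1$. Hence
\begin{align*}
\log E\exp\sup_h\Bigl\{a_h+\sum_{i\le j+1}g_h(Z_i)\Bigr\}
&\le-j\kappa+\log E''\exp(E'U)\\
&\le-j\kappa+E'W\\
&\le-(j+1)\kappa+E\sup_h\{a_h+S_{j+1}(h)\}.
\end{align*}
The first line is the induction hypothesis, applied given $Z_{j+1}$ with offsets $a_h+g_h(Z_{j+1})$. The last is Step~1, applied given $(Z_i,\varepsilon_i)_{i\le j}$ with offsets $a_h+S_j(h)$.
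\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

\begin{proof}
\textbf{Part (i).}
Conditioning on $X$ gives $\mathcal L_\theta(f,\eta)=E[\operatorname{Var}\{\varphi_\theta(Z;\eta)\mid X\}]+\|f-m_{\theta,\eta}\|_2^2$. The first term is finite and free of $f$, and $m_{\theta,\eta_0}=\theta$ by Theorem~\ref{thm:bias}.

\medskip
\noindent\textbf{Part (ii).}
Expanding the square and conditioning on $X$,
\[
D_f\mathcal L_\theta(\theta,\eta_0+sk)[h]=-2E[R_\theta(X;\eta_0+sk)\,h(X)].
\]
For small $|s|$, the triple $\eta_0+sk$ satisfies the boundary condition with constant $c_0/2$. By \eqref{eq:bounds} the right-hand side is $O(s^2)$, so its derivative at $s=0$ is zero.

\medskip
\noindent\textbf{Part (iii).}
Condition on $\hat\eta$. The $Z_i$ remain independent copies of $Z$, while $r$ and $b=\|R_\theta(\cdot\,;\hat\eta)\|_2$ become constants. For $h\in\mathcal F^*$ define
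\[
\xi=\varphi_\theta(Z;\hat\eta)-\theta(X),\qquad
g_h(Z)=\frac{\xi^2-\{\xi-h(X)\}^2}{2L^2},
\]
and let
\[
\mathcal H=\Bigl\{\frac{r\,(f-\theta)}{\|f-\theta\|_2}:f\in\mathcal F,\ \|f-\theta\|_2>r\Bigr\}\subseteq\mathcal F^* .
\]
If $\mathcal H$ is empty, \eqref{eq:explicit} holds surely, so assume that it is not.

\medskip
\noindent\textbf{Step 1 (reduce to one sphere).}
The map $h\mapsto\sum_ig_h(Z_i)$ is concave and vanishes at $0$. It is nonnegative at $\hat\theta-\theta$ by \eqref{eq:erm}, since $\theta\in\mathcal F$. It is therefore nonnegative on the segment between these two points. If $\|\hat\theta-\theta\|_2>r$, that segment meets $\mathcal H$. By Markov's inequality,
\begin{equation}
\label{eq:markov}
P\bigl(\|\hat\theta-\theta\|_2>r\bigr)\le E\exp\sup_{h\in\mathcal H}\sum_{i=1}^ng_h(Z_i).
\end{equation}

\noindent\textbf{Step 2 (check the three hypotheses).}
For $h\in\mathcal F^*$, the function $\theta+h$ is a convex combination of two members of $\mathcal F$. Thus $|\xi-h|\le B+M=L/2$, and
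\[
|g_h|\le\frac18,\qquad |g_h-g_{h'}|\le\frac{|h-h'|}{2L}\qquad(h,h'\in\mathcal F^*).
\]
Taking $h'=0$ gives $|g_h|\le|h|/(2L)$. For $h\in\mathcal H$ we have $\|h\|_2=r$, and $E[\xi h]=E[R_\theta(X;\hat\eta)h]\le br$ by Cauchy--Schwarz. Since $\exp u\le1+u+u^2$ for $|u|\le1$,
\[
E\exp g_h(Z)\le1+\frac{2br-r^2}{2L^2}+\frac{r^2}{4L^2}=1-\frac{r(r-4b)}{4L^2}.
\]

\noindent\textbf{Step 3 (apply the comparison).}
Use Proposition~\ref{prop:comparison} with $\ell=1/(2L)$ and $\kappa=r(r-4b)/(4L^2)$. Because $L\ge M$ we have $r\ge\delta_n$, so \eqref{eq:radius} applies. The logarithm of the right-hand side of \eqref{eq:markov} is at most
\[
-n\kappa+4\ell\,\frac{nr\delta_n}{M}=-\frac{n}{4L^2}\;r\,\Bigl(r-4b-\frac{8L\delta_n}{M}\Bigr)\le-\log(\delta^{-1}),
\]
since $r$ and the term in parentheses are both at least $2L\sqrt{\log(\delta^{-1})/n}$. Averaging over $\hat\eta$ proves \eqref{eq:explicit}. Finally, $b\le B\|\hat\eta-\eta_0\|_{\mathcal G}^2$ by \eqref{eq:bounds}, and $(u_1+u_2+u_3)^2\le3(u_1^2+u_2^2+u_3^2)$ gives \eqref{eq:oracle}.
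\end{proof}

\subsection{Proof of Corollary~\ref{cor:R}}
\label{sec:proof_R}

\begin{proof}
Normalize the weights to $w=4\hat e(1-\hat e)\in[w_0,1]$. In the proof of part~(iii), define $\mathcal H$ with radius $r/w_0$ and replace $g_h$ by $\tilde g_h=w_0wg_h$. Step~1 then applies to $\hat\theta_R$. For $h\in\mathcal H$ we have $|\tilde g_h|\le1/8$ and
\[
E\tilde g_h\le\frac{w_0\bigl(2b\|h\|_2-w_0\|h\|_2^2\bigr)}{2L^2}=\frac{2br-r^2}{2L^2},\qquad
E\tilde g_h^2\le\frac{w_0^2\|h\|_2^2}{4L^2}=\frac{r^2}{4L^2},
\]
so $\kappa$ is unchanged. The Lipschitz constant $\ell$ is multiplied by $w_0$, and the Rademacher bound \eqref{eq:radius} is divided by $w_0$. Step~3 therefore gives the same probability bound.
\end{proof}

\end{document}
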